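# Global Least Squares and Speed Limits for Geodesic Regression on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks what geodesic regression computes on a closed Riemannian manifold when the least-squares problem is solved globally, and how fast the fitted geodesic can be allowed to travel. For almost every choice of times, the infimum of the regression error equals the error of geodesic principal component analysis, which ignores the times. With three or more observations, a minimizer exists only for a null set of times and responses. Speed limits are then studied for $N$ independent, identically distributed observations whose times have a density on $[0,1]$. A limit of order $o(N)$ prevents overfitting on every closed manifold, while in negative curvature any superlinear limit drives the error to zero. For compact symmetric spaces we obtain two exact results under the limit $e^{\rho N}$. First, the minimal error converges to the smaller of the best population error and a distortion-rate function with one information constraint for each subtorus. Second, the model with Gaussian errors has a critical exponent $\rho$: below it least squares is consistent, and above it the fitted speed diverges. In rank one, which includes 3D rotations and planar shapes, this exponent lies between a mutual information and a Shannon capacity, and we compute it asymptotically for small noise.

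**Keywords** Geodesic regression · Geodesic flow · Symmetric spaces · Rate distortion

## 1 Introduction

Directions, rotations, subspaces and planar shapes all take values in compact manifolds, and one often wants to know how such a measurement changes with time. The simplest model is a geodesic traversed at constant speed. Geodesic regression (Niethammer et al. 2011; Fletcher 2013) fits a geodesic $\gamma$ to times $x_i\in\mathbb R$ and responses $y_i\in M$ by minimizing

$$E_N(\gamma)=\frac1N\sum_{i=1}^N d(\gamma(x_i),y_i)^2. \tag{1}$$

Fletcher (2013) based an $R^2$ statistic and a permutation test on this minimum, and identified the minimizer with a maximum likelihood estimate on symmetric spaces.

A second way of fitting a geodesic makes no use of the times. In geodesic principal component analysis (Huckemann et al. 2010), each response is compared with the whole curve, and the optimal error is

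$$\Pi(y)=\inf_\gamma\frac1N\sum_{i=1}^N d(\gamma(\mathbb R),y_i)^2. \tag{2}$$

Fletcher (2013) emphasizes the difference between these two problems, which is familiar from Euclidean space.

The existence theory for (1) is local. Fletcher's theorems concern geodesics that stay near the data and avoid the cut locus, and he remarks that a better fit might lie outside this class. The recent theorem of Hanik and von Tycowicz (2026) for bi-invariant regression is also local. On the circle, it has long been known that winding curves cause trouble (see Fisher and Lee 1992). Schötz (2022, Remark 6) observes that they can approximate arbitrary circular data, and for this reason he bounds the speed in his local estimator. In a related setting, McGoff and Nobel (2020) fit compact families of dynamical systems at integer times. They show that zero entropy prevents overfitting and that positive entropy can cause it. To our knowledge, neither the global value of (1) on a general closed manifold nor the speed at which the estimator fails has been determined.

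We address both questions here. We show that $\inf E_N=\Pi(y)$ on every closed manifold for almost every choice of times. The unrestricted regression error therefore contains no information about which time belongs to which response. For random times with a density, we then find the order of growth at which a speed limit stops preventing overfitting in negative curvature. On compact symmetric spaces we find the exact limit of the error under exponential speed limits, and a sharp threshold for consistency under Gaussian errors.

The results on symmetric spaces treat fast geodesics as a code in the sense of Shannon (1959). In rank one we recover the distortion-rate function of a random code with a prescribed codeword distribution (see Dembo and Kontoyiannis 2002), although our codewords are dependent. In higher rank the dependence changes the answer. The resulting constraints resemble those for codes over finite abelian groups (Sahebi and Pradhan 2015). Capacity thresholds are also familiar from frequency modulation over Gaussian channels (see Merhav 2012).

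## 2 Regression on the Circle

We first recall the known case $M=\mathbb R/L\mathbb Z$, where geodesics have the form $\gamma(x)=p+xv$. If the $x_i$ are linearly independent over $\mathbb Q$, Kronecker's theorem shows that the vectors $(\gamma(x_1),\dots,\gamma(x_N))$ are dense in $M^N$. Hence $\inf E_N=0$ for all responses.

A rough count, which we use only for orientation, suggests the speed required. For times in $[0,1]$, speeds up to $V$ give on the order of $V$ distinguishable curves. If the fitted values behaved like independent uniform points, each curve would pass within $\epsilon$ of all responses with probability $(2\epsilon/L)^N$. Overfitting should then begin at speeds exponential in $N$.

Neither argument applies to a general manifold. There is no group on which to use Kronecker's theorem, and the number of distinguishable geodesics may itself be exponential in $V$.

## 3 Global Geodesic Regression

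Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge1$ and diameter $\Delta$. The geodesic $\gamma(x)=\mathrm{Exp}(p,xv)$ has *speed* $\|v\|$. We write $E_N^*(V)$ for the minimum of $E_N$ over speeds at most $V$, and $E_N^*(U,V)$ for the minimum over speeds in $[U,V]$. Thus $E_N^*(0)$ is the Fréchet variance of the responses. The unrestricted infimum is $E_N^*(\infty)$.

For $u$ in the unit tangent bundle $T^1M$, let $\gamma_u$ be the geodesic with initial velocity $u$. The geodesic flow $\phi_t(u)=\gamma_u'(t)$ preserves the Liouville measure, which is finite and has full support.

### 3.1 Least Squares without a Speed Limit

**Theorem 1** *For every closed $M$ and every $N$, there is a permutation-invariant Lebesgue null set $\mathcal N\subset\mathbb R^N$ such that*

$$E_N^*(\infty)=\Pi(y)\qquad\text{for all }x\notin\mathcal N\text{ and all }y\in M^N.$$

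*Proof* Clearly $E_N^*(\infty)\ge\Pi(y)$. Fix a countable base of open sets in $M$, and let $O_1,\dots,O_N$ be members of it that are all met by one geodesic. We claim that for almost every $x$, some geodesic satisfies $\gamma(x_i)\in O_i$ for all $i$.

By Birkhoff's theorem, the limits

$$a_i(u)=\lim_{t\to\pm\infty}\frac1t\int_0^t\mathbf 1_{O_i}(\gamma_u(s))\,ds$$

exist, and agree in both time directions, for almost every $u$. The functions $a_i(u)$ and $\mathbf 1_{O_i}(\gamma_u(0))$ have the same integral over the invariant set $\{a_i=0\}$. Hence almost every $u$ in that set has $\gamma_u(t)\notin O_i$ for all rational $t$, and so for all $t$. In other words, almost every geodesic that meets $O_i$ has $a_i>0$.

The unit vectors whose geodesics meet every $O_i$ form a nonempty open set. We can therefore fix one, $u$, with all $a_i(u)>0$. Let $F$ be the open set of $x$ for which there is an $s>0$ with $\gamma_u(sx_i)\in O_i$ for all $i$. For every box $B=I_1\times\dots\times I_N$,

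$$|F\cap B|\ \ge\ \lim_{s\to\infty}\prod_{i=1}^N\big|\{t\in I_i:\gamma_u(st)\in O_i\}\big|\ =\ |B|\prod_{i=1}^N a_i(u).$$

The complement of $F$ thus has no Lebesgue density points, which proves the claim.

Let $\mathcal N$ be the union of these countably many null sets and their permutations. If $x\notin\mathcal N$, any $N$ points on a common geodesic can be approximated by the values of a geodesic at $x_1,\dots,x_N$. This gives $E_N^*(\infty)\le\Pi(y)$. □

**Theorem 2** *If $M$ is closed and $N\ge3$, then $E_N$ has no global minimizer for almost every $(x,y)\in\mathbb R^N\times M^N$.*

*Proof* The function $\Pi$ is an infimum of uniformly Lipschitz functions, so it is differentiable almost everywhere. Fix a point of differentiability $y$ whose entries are not all equal. Suppose that $x\notin\mathcal N$ has distinct entries and that $\gamma$ is a minimizer. Put $z_i=\gamma(x_i)$, and choose shortest vectors $w_i$ with $\mathrm{Exp}(y_i,w_i)=z_i$.

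We have $\Pi(y')\le N^{-1}\sum d(z_i,y_i')^2$ for all $y'$, with equality at $y$ by Theorem 1. The first variation formula gives, for $t$ of either sign,

$$d(z_i,\mathrm{Exp}(y_i,tu))^2\le d(z_i,y_i)^2-2t\langle u,w_i\rangle+o(t).$$

It follows that $\nabla_{y_i}\Pi=-2w_i/N$. The points $z_i$ are therefore determined by $y$ alone. Moreover, $\gamma$ is not constant. If it were the constant $p$, a geodesic through $p$ and some $y_i\ne p$ would give $\Pi(y)<E_N(\gamma)$.

Reparameterize on $[0,1]$ the pieces of $\gamma$ from time $x_1$ to $x_3$ and from time $x_1$ to $x_2$. Their energies are positive and have ratio

$$(x_3-x_1)^2/(x_2-x_1)^2 .$$

Geodesics with given endpoints and energy below a given bound are critical points of the energy on a finite-dimensional manifold of broken geodesics (Milnor 1963, Theorem 16.2). The ratio is thus a critical value of the quotient of two such energies, on the open set where both are positive. Applying Sard's theorem for each integer energy bound, we find that the ratio lies in a null set depending only on $z_1,z_2,z_3$. So for this $y$, a minimizer exists only for a null set of $x$.

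The set of $(x,y)$ with a minimizer is the Borel set $\bigcup_{V\in\mathbb N}\{E_N^*(V)=E_N^*(\infty)\}$, and Fubini's theorem completes the proof. □

### 3.2 Least Squares with a Speed Limit

From now on we make the following assumption.

**(A)** The observations $W_i=(X_i,Y_i)$ are independent copies of $W=(X,Y)$, with law $P$ on $\Omega=[0,1]\times M$, and $X$ has a density. The speed limits $V_N$ are deterministic and tend to infinity.

Define the population error $e(\gamma)=\mathbb E\,d(\gamma(X),Y)^2$, and let $e_*=\inf_\gamma e(\gamma)$. Changing one observation changes $E^*=E_N^*(U,V)$ by at most $\Delta^2/N$. The inequality of McDiarmid (1989) therefore gives

$$\Pr\big(|E^*-\mathbb EE^*|\ge\epsilon\big)\le2\exp(-2N\epsilon^2/\Delta^4). \tag{3}$$

The next theorem shows that linear growth is the dividing line for a speed limit that is to work on all closed manifolds. Part (a) is a standard covering argument, and part (b) adapts the specification construction of Bowen (1972).

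**Theorem 3** *Let $M$ be closed and assume (A).*

*(a) If $V_N/N\to0$, then almost surely $\sup_{\|v\|\le V_N}|E_N(\gamma)-e(\gamma)|\to0$, and hence $E_N^*(V_N)\to e_*$.*

*(b) If $n\ge 2$, $M$ has negative sectional curvature and $V_N/N\to\infty$, then almost surely $E_N^*(V_N)\to0$.*

*Proof* (a) There is a constant $K$ such that

$$d(\gamma_u(sx),\gamma_{u'}(s'x))\le e^{KV}d(u,u')+|s-s'|$$

for $x\in[0,1]$ and $s,s'\in[0,V]$. At any fixed accuracy, the geodesics of speed at most $V_N$ therefore have a uniform net of size $e^{O(V_N)}=e^{o(N)}$. Hoeffding's inequality, a union bound and the Borel–Cantelli lemma give the claim.

(b) The geodesic flow is Anosov, and we use two of its properties (Anosov 1967; Plante 1972). Every leaf of its strong unstable foliation is dense in $T^1M$. Also, for $t\geq0$ the map $\phi_{-t}$ multiplies distances within leaves by at most $Ke^{-ct}$, where $c>0$.

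Fix $\epsilon>0$. By compactness and continuity of the foliation, there is an $r$ such that every leaf ball of radius $r$ projects to an $\epsilon$-dense subset of $M$. Choose $\tau$ with $Kr\sum_{l\ge1}e^{-cl\tau}\le\epsilon$.

Let $t_1<\dots<t_m$ have gaps at least $\tau$, and let $z_1,\dots,z_m\in M$ be arbitrary. Take a unit vector $u_1$ at $z_1$. Given $u_j$, choose $u_{j+1}$ in the leaf ball of radius $r$ about $\phi_{t_{j+1}-t_j}u_j$, with base point within $\epsilon$ of $z_{j+1}$. Then

$$d(\phi_{t_j-t_m}u_m,u_j)\le\sum_{l>j}Kre^{-c(t_l-t_j)}\le\epsilon .$$

So one unit-speed geodesic is within $2\epsilon$ of $z_j$ at time $t_j$ for every $j$.

Apply this to the times $V_NX_i$ and targets $Y_i$, keeping only those $i$ for which no other $X_j$ is within $\tau/V_N$ of $X_i$. Given $X_i=x$, the probability of discarding $i$ is at most $N\Pr(|X-x|\le\tau/V_N)$. By Lebesgue's differentiation theorem, this tends to zero for almost every $x$. The expected discarded fraction therefore tends to zero, and $\limsup\mathbb EE_N^*(V_N)\le4\epsilon^2$. Now let $\epsilon\to0$ and use (3). □

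### 3.3 The $R^2$ Statistic and the Permutation Test

When the responses are not all equal, Fletcher's statistic under the speed limit $V$ is

$$R^2=1-E_N^*(V)/E_N^*(0).$$

We take the $p$-value to be the fraction of permutations of the times that give at least the observed $R^2$. For $V=\infty$ and $x\notin\mathcal N$, Theorem 1 shows that all $N!$ permutations give exactly the same $R^2$. The $p$-value is then 1 for all responses, or 0 for all responses if ties are not counted.

Under a speed limit, the permuted statistic is described by the following lemma.

**Lemma 1** *Assume (A), and suppose that $E_N^*(V_N)$ converges in probability to a constant for data drawn from the product $P_X\otimes P_Y$ of the marginals. Then it converges to the same constant for data drawn from $P$ and paired by a uniformly random permutation.*

*Proof* Let $Y_1',\dots,Y_N'$ be an independent sample from $P_Y$, and let $\pi_0$ be a permutation minimizing $\delta_N=N^{-1}\sum d(Y_{\pi_0(i)},Y_i')$. This is the Wasserstein distance between two empirical measures converging to $P_Y$, so $\delta_N\to0$. Let $\pi$ be an independent uniform permutation. Then $(X_i,Y_{\pi_0\pi(i)})$ is a uniformly permuted sample, while $(X_i,Y'_{\pi(i)})$ is a sample from $P_X\otimes P_Y$. Their minimal errors differ by at most $2\Delta\delta_N$. □

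Under $P_X\otimes P_Y$, the value $e_*$ is the Fréchet variance $\mathrm{var}(Y)$. Theorem 3(a) and Lemma 1 therefore show that a limit $V_N=o(N)$ repairs the test: the $p$-value tends to zero in probability whenever $e_*<\mathrm{var}(Y)$.

## 4 Speed Limits on Symmetric Spaces

On a compact symmetric space much higher speeds are harmless, and we can locate the transition exactly. We first find the limit of the least-squares error under (A). We then apply it to the model with Gaussian errors.

### 4.1 Flats and Relative Entropy

Let $M$ be a compact symmetric space of rank $k$, with compact isometry group $G$. We need the following structure (Helgason 1978; Loos 1969). There is an embedded, totally geodesic flat torus $A=\mathfrak a/\Gamma\subset M$ of dimension $k$, and the geodesics of $M$ are exactly the curves

$$x\mapsto g[xH],\qquad g\in G,\ H\in\mathfrak a .$$

Here $[\,\cdot\,]:\mathfrak a\to A$ is the projection, and the speed is $\|H\|$. A *subtorus* is a closed connected subgroup. We write $\mathfrak s$ for the Lie algebra of a torus $S$, and $m_S$ for its Haar probability measure.

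The relative entropy $\mathrm{KL}(Q\|\mu)$ is convex in $Q$, and it cannot increase when one Markov kernel is applied to both arguments. On a compact metric space it satisfies the Donsker–Varadhan formula (Dembo and Zeitouni 1998, Lemma 6.2.13),

$$\mathrm{KL}(Q\|\mu)=\sup\Big\{\int\psi\,dQ:\ \int e^\psi d\mu=1\Big\}. \tag{4}$$

The supremum may be taken over bounded measurable functions or, by approximation, over Lipschitz functions.

**Definition 1** Let $S\subseteq A$ be a subtorus, and let $\xi$ be a random element of $S$ defined jointly with $W\sim P$. For a subtorus $T\subseteq S$, put

$$I_T(\xi)=\mathrm{KL}\big(\mathrm{law}(W,\ \xi \bmod T)\ \big\|\ P\otimes m_{S/T}\big).$$

We call $\xi$ *$\rho$-admissible* if $I_T(\xi)\le\rho\dim(S/T)$ for every such $T$. The *distortion-rate function* is

$$D(\rho)=\inf\ \mathbb E\,d\big(g([XH_0]+\xi),\,Y\big)^2, \tag{5}$$

where the infimum is over $g\in G$, $H_0\in\mathfrak a$, subtori $S\ne0$ and $\rho$-admissible $\xi\in S$.

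The vector $H_0$ represents a bounded part of the velocity, which can follow a real trend. The variable $\xi$ represents rapid winding in $S$, which can follow the noise. There are on the order of $V^{\dim(S/T)}$ distinguishable velocities modulo $\mathfrak t$, and this limits the information available in each quotient. For fixed $g,H_0,S$, we write the loss as

$$\ell(w,s)=d\big(g([xH_0]+s),y\big)^2,\qquad w=(x,y).$$

### 4.2 The Limit of the Least-Squares Error

**Theorem 4** *Let $M$ be a compact symmetric space, assume (A), and let $N^{-1}\log V_N\to\rho\in(0,\infty)$. For every $\epsilon>0$ and every sufficiently large $U$, almost surely*

$$D(\rho)-\epsilon\le\liminf_N E_N^*(U,V_N)\le\limsup_N E_N^*(U,V_N)\le D(\rho). \tag{6}$$

*Consequently, almost surely,*

$$E_N^*(V_N)\to\min\{e_*,D(\rho)\}. \tag{7}$$

We prove Theorem 4 in Appendix A. In particular, if $Y$ is nonconstant and independent of $X$, then

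$$R^2\to\max\{0,\ 1-D(\rho)/\mathrm{var}(Y)\}.$$

### 4.3 The Threshold for Maximum Likelihood

Fix $\sigma>0$, and let $f_z(y)\propto\exp(-d(y,z)^2/2\sigma^2)$ be the Gaussian density centered at $z$. In the model of Fletcher (2013), $Y$ has conditional density $f_{\gamma_0(X)}$ for a geodesic $\gamma_0(x)=\mathrm{Exp}(p_0,xv_0)$. By homogeneity, neither the normalizing constant nor $e_0=\int d(y,z)^2f_z(y)\,dy$ depends on $z$. Least squares under a speed limit is therefore maximum likelihood under that limit.

**Theorem 5** *Let $M$ be a compact symmetric space, and assume (A) and the model with Gaussian errors. Then $D$ is continuous and strictly decreasing on $(0,\infty)$, and the equation $D(\rho_*)=e_0$ has a unique solution $\rho_*\in(0,\infty)$. Suppose that $N^{-1}\log V_N\to\rho\in(0,\infty)$, and let $(\hat p_N,\hat v_N)$ be any least-squares estimates with speed at most $V_N$. Then almost surely*

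$$(\hat p_N,\hat v_N)\to(p_0,v_0)\quad\text{if }\rho<\rho_*,\qquad\qquad \|\hat v_N\|\to\infty\quad\text{if }\rho>\rho_* .$$

*Proof* The function

$$\kappa(z,z')=\int d(y,z')^2f_z(y)\,dy-e_0=2\sigma^2\,\mathrm{KL}(f_z\|f_{z'})$$

is continuous, and it is positive for $z\neq z'$. We have $e(\gamma)=e_0+\mathbb E\kappa(\gamma_0(X),\gamma(X))$. Two geodesics that agree on a set of positive measure have the same position and velocity at an accumulation point. Hence $\gamma_0$ is the unique minimizer of $e$, and $e_*=e_0$.

We need a bound that is uniform over subtori. For each $\eta>0$ there is an $r>0$ such that

$$m_S\{s:d(g(a+s),z)<r\}\le\eta\quad\text{for all }S\ne0,\ g\in G,\ a\in A,\ z\in M. \tag{8}$$

Indeed, since $A$ is embedded, small balls of $M$ meet $A$ in sets of uniformly small flat diameter. A set of flat diameter less than $r'$ has at least $\mathrm{inj}(A)/r'$ disjoint translates along a nontrivial one-parameter subgroup of $S$. These translates have equal mass in the coset $a+S$, which proves (8).

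*Small and large $\rho$.* If $\xi$ is uniform and independent of $W$, then (8) with $\eta=1/2$ gives

$$\mathbb E\ell(W,\xi)\ge e_0+\tfrac12\min_{d(z,z')\ge r}\kappa(z,z').$$

By Pinsker's inequality, the mean loss of a $\rho$-admissible $\xi$ differs from that of the independent uniform one by at most $\Delta^2\sqrt{k\rho/2}$. So $D(\rho)>e_0$ for small $\rho$.

Next take $S=A$, $H_0=0$, and $g$ such that $gA$ contains $\gamma_0$. Let $g\xi$ be a nearest point to $Y$ in $gA$, and perturb $\xi$ by an independent variable that is uniform on a small ball. The result is admissible for large $\rho$. Hence

$$\lim_{\rho\to\infty}D(\rho)\le\mathbb E\,d(Y,gA)^2<e_0,$$

where the strict inequality holds because $f_z$ has full support.

*Continuity.* Replacing $\xi$ with probability $\theta$ by an independent uniform variable gives $D((1-\theta)\rho)\le D(\rho)+\theta\Delta^2$. As $D$ is nonincreasing, it is continuous.

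*Strict decrease.* Let $\xi$ be $\rho$-admissible, and let $\xi'$ be a conditionally independent copy given $W$. Order the two as $\xi^-,\xi^+$ by increasing loss. The law $Q$ of $(W,\xi\bmod T)$ is the average of the corresponding laws $Q^\pm$. With $\mu=P\otimes m_{S/T}$,

$$\sum_\pm\mathrm{KL}(Q^\pm\|\mu)=2\,\mathrm{KL}(Q\|\mu)+\sum_\pm\mathrm{KL}(Q^\pm\|Q)\le2I_T(\xi)+2\log2 .$$

Thus $\xi^-$ is $(2\rho+2)$-admissible, the constraint for $T=S$ being automatic. Its mean loss is smaller than that of $\xi$ by $\frac12\mathbb E|\ell(W,\xi)-\ell(W,\xi')|$.

To bound this gain below, let $F_b=\{(w,s,s'):|\ell(w,s)-\ell(w,s')|\le b\}$. For $z\ne z'$, the function $d(\cdot,z)^2-d(\cdot,z')^2$ has nonzero gradient off the two cut loci, so its zero set is null. By compactness, the volume of the set where its absolute value is at most $b$ tends to zero with $b$, uniformly over $d(z,z')\ge r$. Combining this with (8) and the boundedness of $f_z$, we get

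$$(P\otimes m_S\otimes m_S)(F_b)\le\eta(b),$$

where $\eta(b)\to0$ as $b\to0$, uniformly in $g,H_0,S$.

The law of $(W,\xi,\xi')$ has relative entropy at most $2k\rho$ with respect to this product. By (4), it gives $F_b$ probability at most $(2k\rho+\log2)/\log(1/\eta(b))$. Fix $b>0$ making this at most $1/2$. The gain is then at least $b/4$. Using $\xi^-$ in place of $\xi$ with probability $\theta\in(0,1]$ yields

$$D(\rho+\theta(\rho+2))\le D(\rho)-\theta b/4 .$$

This proves the assertions about $D$.

*The estimates.* If $\rho<\rho_*$, then (6) provides a $U>\|v_0\|$ with

$$\liminf E_N^*(U,V_N)>e_0=\lim E_N(\gamma_0).$$

The estimates eventually lie in the compact set $\{\|v\|\le U\}$. There $E_N\to e$ uniformly, so they converge to the unique minimizer of $e$. If $\rho>\rho_*$, then $E_N^*(V_N)\to D(\rho)<e_0\le\lim E_N^*(U)$ for every integer $U$. Hence $\|\hat v_N\|\to\infty$. □

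### 4.4 Spaces of Rank One

The compact symmetric spaces of rank one are the spheres and projective spaces. Their nonconstant geodesics are closed, have a common length $L$, and minimize distance up to length $L/2$. The only choice in (5) is $S=A$, and $[XH_0]$ can be absorbed into $\xi$. The loss then does not involve $X$, so

$$D(\rho)=\inf_C\ \inf\big\{\mathbb E\,d(Y,Z)^2:\ Z\in C,\ \mathrm{KL}(\mathrm{law}(Y,Z)\|P_Y\otimes m_C)\le\rho\big\}. \tag{9}$$

Here $C$ ranges over closed geodesics, and $m_C$ is normalized arclength.

In particular, $D$ depends only on the law of $Y$. By Lemma 1 and (7), the permutation $p$-value tends to zero in probability if $e_*<\min\{\mathrm{var}(Y),D(\rho)\}$. Otherwise the observed and permuted errors have the same limit.

Let $\bar f_C=\int f_z\,dm_C(z)$, and put

$$\rho_{\rm cap}=\mathrm{KL}(f_z\|\bar f_C),\qquad z\in C.$$

By symmetry, this depends on neither $C$ nor $z\in C$. It is the Shannon capacity of the channel $z\mapsto f_z$ with inputs on $C$. Indeed, an input whose output density is $f$ has mutual information $\rho_{\rm cap}-\mathrm{KL}(f\|\bar f_C)$.

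**Theorem 6** *In Theorem 5, suppose that $M$ has rank one, and let $I(X;Y)$ denote mutual information. Then*

$$I(X;Y)\le\rho_*\le\rho_{\rm cap},$$

*with equality throughout if $\gamma_0(X)$ is uniform on a closed geodesic. For fixed $M$, uniformly in $\gamma_0$ and in the density of $X$,*

$$\rho_*=\log\frac{L}{\sqrt{2\pi e}\,\sigma}+o(1)\qquad\text{as }\sigma\to0. \tag{10}$$

*Proof* Choose $C$ containing $\gamma_0$. Given $Y$, draw $Z$ with density $z\mapsto f_z(Y)/\bar f_C(Y)$ with respect to $m_C$. The conditional mean loss and the conditional relative entropy are functions of $Y$ that are invariant under the isometries translating $C$. Their means under $f_z$ are therefore the same for all $z\in C$, and equal their means under $\bar f_C$. By Bayes' rule, these are $e_0$ and $\rho_{\rm cap}$. Hence $\rho_*\le\rho_{\rm cap}$.

Conversely, for any $C$ and $Z$ allowed in (9), formula (4) gives

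$$\rho\ge\mathbb E\log\frac{f_Z(Y)}{\bar f_C(Y)}=\frac{e_0-\mathbb E\,d(Y,Z)^2}{2\sigma^2}+\mathbb E\,\mathrm{KL}(f_{\gamma_0(X)}\|\bar f_C).$$

Taking $\rho=\rho_*$ and letting the loss approach $e_0$, we obtain

$$\rho_*\ge\inf_C\mathbb E\,\mathrm{KL}(f_{\gamma_0(X)}\|\bar f_C)=I(X;Y)+\inf_C\mathrm{KL}(P_Y\|\bar f_C). \tag{11}$$

This proves the lower bound. If $\gamma_0(X)$ is uniform on a closed geodesic, then $I(X;Y)=\rho_{\rm cap}$.

For (10), let $h=d(y,C)$, and parameterize $C$ by arclength as $\alpha(t)$, with $\alpha(0)$ nearest to $y$. For any $z\in M$,

$$\mathrm{KL}(f_z\|\bar f_C)=\log\frac{L}{\sqrt{2\pi}\sigma}-\frac{e_0}{2\sigma^2}+\int u(y)f_z(y)\,dy,$$

where

$$u(y)=-\log\int_{-L/2}^{L/2}\frac{e^{-d(y,\alpha(t))^2/2\sigma^2}}{\sqrt{2\pi}\sigma}\,dt .$$

As $h\to0$, we have $d(y,\alpha(t))^2=(1+o(1))(h^2+t^2)$ uniformly in $t$. This follows from normal coordinates for small $|t|$, and from the triangle inequality otherwise. For $h$ bounded away from zero, we use $h\le d(y,\alpha(t))\le h+|t|$. Together these show that, for each $\eta>0$ and all small $\sigma$,

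$$|u(y)-h^2/2\sigma^2|\le\eta\,(1+h^2/\sigma^2)\qquad\text{for all }y.$$

Now rescale normal coordinates at $z$ by $1/\sigma$. The law $f_z$ converges, with its moments, to the standard Gaussian on $\mathbb R^n$. Thus $e_0/\sigma^2\to n$, and $\sigma^{-2}\int h^2f_z\to n-1$ for $z\in C$.

For arbitrary $z$ and $C$ depending on $\sigma$, pass to a subsequence along which the rescaled $C$ converges to a line or leaves every bounded set. The mean squared distance from a standard Gaussian to any line is at least $n-1$. Fatou's lemma therefore gives $\liminf\sigma^{-2}\int h^2f_z\ge n-1$. It follows that the upper bound $\rho_{\rm cap}$ and the lower bound (11) both have the expansion (10). □

## 5 Examples

### 5.1 Rotations and Planar Shapes

The unit quaternions form the unit sphere $S^3$, with $L=2\pi$. Suppose that $Y$ is uniform and independent of $X$. Its Fréchet variance is $\pi^2/3-1/2$. Its distance from any great circle has density $\sin2t$ on $[0,\pi/2]$, and hence mean square $(\pi^2-4)/8$. By Theorem 1 and the uniform law of large numbers over great circles, the unrestricted fit to this pure noise has

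$$R^2\to1-\frac{3(\pi^2-4)}{4(2\pi^2-3)}\approx0.74 .$$

Under a speed limit of order $o(N)$, the limit is zero.

Kendall's space of planar shapes is a complex projective space with $L=\pi$. By (10), its critical exponent for small noise is

$$\rho_*=\log\frac1\sigma+\frac12\log\frac{\pi}{2e}+o(1).$$

The number of landmarks enters only through the remainder.

### 5.2 Circles and Flat Tori

On the circle of length $L$, formula (9) reduces to

$$D_L(\rho)=\inf\Big\{\int_{-L/2}^{L/2}t^2\,d\mu(t):\ \mathrm{KL}(\mu\|m_A)\le\rho\Big\}.$$

For one inequality, let $\mu$ be the law of $Z-Y$. For the other, add an independent error with law $\mu$ to $Y$. This function does not depend on $P$, so it is strictly decreasing by Theorem 5. Since there is only one closed geodesic, (11) gives $\rho_*=\rho_{\rm cap}$ for every $\gamma_0$, every $\sigma$ and every density of $X$.

The product of two circles of lengths $L_1,L_2$ shows that the subtorus constraints cannot be omitted. Let $Y$ be uniform and independent of $X$. If only the constraint for $T=0$ were imposed, the entire budget $2\rho$ could be spent on the first factor. This would predict an error of at most $D_{L_1}(2\rho)+L_2^2/12$. Projection to the first factor, however, shows that the true limiting error is at least $D_{L_1}(\rho)$, which is larger when $L_2$ is small.

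## 6 Discussion

On a closed manifold, a restriction on the geodesics is part of the definition of geodesic regression. Without one, and for almost every design, the regression error is the principal component error. Under (A), the speed limit that can be afforded depends strongly on the geometry: it is at most of linear order in the sample size in negative curvature, and it can be exponential on compact symmetric spaces with Gaussian errors. These statements concern the global criterion. They do not conflict with local existence theorems, and they do not say that gradient descent started near the data will reach a fast geodesic.

The assumptions on the times matter. Designs on a grid, such as ages in whole years, form a null set. On a space of rank one with times in $\eta\mathbb Z$, speeds differing by $L/\eta$ give identical fitted values, so rounding itself acts as a speed limit. It would be useful to extend Theorem 4 to grids whose mesh shrinks with $N$.

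We have not determined the behavior of the estimates at $\rho=\rho_*$. Nor have we found the limiting error in negative curvature when $V_N$ is proportional to $N$. That regime should involve the entropy of the geodesic flow in place of the dimensions of subtori.

## Appendix A: Proof of Theorem 4

We begin with two lemmas that hold for any torus $A$. Let $S\subseteq A$ be a subtorus. Call a subset of $\mathfrak s$ *thin* if it lies in a finite union of sets $B+\mathfrak t$, with $B$ bounded and $T$ a proper subtorus of $S$. If $S=0$, only the empty set is thin. If $S\ne0$, bounded sets are thin, and a thin set occupies a fraction $O(1/V)$ of the ball of radius $V$.

A *test function* is a bounded measurable function $\psi(w,a)$ that is Lipschitz in $a$, uniformly in $w$.

**Lemma 2** *Let $\psi$ be a test function, $B\subset\mathfrak a$ a bounded set, and $\delta>0$. For all $H\in\mathfrak s$ outside a thin set and all $H_0\in B$,*

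$$\Big|\mathbb E\,\psi(W,[X(H_0+H)])-\mathbb E\int_S\psi(W,[XH_0]+s)\,dm_S(s)\Big|\le\delta .$$

*Proof* Both terms are Lipschitz in $H_0$, uniformly in $H$, so it suffices to treat finitely many $H_0$. Absorbing each into $\psi$, we may assume $H_0=0$. Fejér smoothing approximates $\psi$ uniformly on $\Omega\times S$ by a finite sum $\sum_\lambda c_\lambda(w)e^{i\lambda(s)}$ over characters. The coefficients are bounded, and $c_0=\int\psi\,dm_S$.

Since $X$ has a density, $\mathbb E[c_\lambda(W)e^{iX\lambda(H)}]$ is the Fourier transform of an integrable function, evaluated at $\lambda(H)$. By the Riemann–Lebesgue lemma, it is small outside a slab $\{|\lambda(H)|\le K\}$. For $\lambda\ne0$, this slab is thin. □

**Lemma 3** *Suppose that a thin set $\Theta(S,B)\subset\mathfrak s$ is assigned to each subtorus $S$ and each bounded $B\subset\mathfrak a$. Then $\mathfrak a$ is covered by finitely many of the cells $B+(\mathfrak s\setminus\Theta(S,B))$.*

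*Proof* We show by induction on $\dim S$ that each $B+\mathfrak s$ has such a cover. If $S=0$, it is itself a cell. Otherwise it is covered by its own cell together with $B+\Theta(S,B)$. The latter lies in finitely many sets $B'+\mathfrak t$ with $\dim T<\dim S$. □

**Lower Bound:** Fix $\epsilon>0$, a subtorus $S\ne0$ and a bounded set $B$. For a probability measure $Q$ on $\Omega\times S$, put

$$\Phi(Q)=\inf_{g\in G,\ H_0\in B}\int d\big(g([xH_0]+s),y\big)^2\,dQ .$$

The integrands are uniformly bounded and equicontinuous, so $\Phi$ is weakly continuous. Hence $\mathcal K=\{Q:\Phi(Q)\le D(\rho)-\epsilon\}$ is compact.

For each $Q\in\mathcal K$, there is a subtorus $T\subseteq S$ such that the image $Q_T$ of $Q$ on $\Omega\times S/T$ satisfies

$$\mathrm{KL}(Q_T\|P\otimes m_{S/T})>\rho c,\qquad c=\dim(S/T).$$

If the first marginal of $Q$ is $P$, this follows from the definition of $D$. Otherwise take $T=S$. By (4), there are a Lipschitz function $\psi$ on $\Omega\times S/T$ and a $\delta>0$ with

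$$\int e^\psi\,d(P\otimes m_{S/T})=1,\qquad\int\psi\,dQ_T>\rho c+4\delta. \tag{12}$$

The inequality defines an open set of measures, so finitely many triples $(T,\psi,\delta)$ suffice for all of $\mathcal K$. Regard each $\psi$ as a function on $\Omega\times S$. By Lemma 2, there is one thin set $\Theta=\Theta(S,B)$ such that $\mathbb Ee^{\psi(W,[XH])}\le e^\delta$ for each triple and all $H\in\mathfrak s\setminus\Theta$.

For one triple, let $\Psi(H)=N^{-1}\sum_i\psi(W_i,[X_iH])$. Markov's inequality gives

$$\Pr(\Psi(H)>\rho c+3\delta)\le e^{-N(\rho c+2\delta)},\qquad H\notin\Theta .$$

The function $\Psi$ depends only on $H$ modulo $\mathfrak t$, and has a deterministic Lipschitz constant. Its supremum over

$$\mathcal H_N=\{H\in\mathfrak s\setminus\Theta:\|H\|\le2V_N\}$$

is therefore within $\delta$ of its maximum over a deterministic subset of $\mathcal H_N$ of size $O(V_N^c)$. For large $N$, this supremum exceeds $\rho c+4\delta$ with probability at most $e^{-\delta N}$.

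By the Borel–Cantelli lemma and (12), almost surely for large $N$, no empirical measure of the pairs $(W_i,[X_iH])$ with $H\in\mathcal H_N$ lies in $\mathcal K$. Every geodesic $g[x(H_0+H)]$ with $H_0\in B$ and $H\in\mathcal H_N$ then has error greater than $D(\rho)-\epsilon$. For large $N$, this includes every velocity of norm at most $V_N$ in the cell of $(S,B)$.

Now apply Lemma 3. The finitely many cells with $S=0$ are bounded, and taking $U$ beyond them proves the first inequality in (6).

**Upper Bound:** We show by a second moment argument that a good fit has probability decaying at an arbitrarily small exponential rate. We then use concentration, following an idea of Frieze (1990).

Fix $U$ and $\epsilon>0$, and choose $\delta>0$ with $3\delta<2\epsilon^2/\Delta^4$. Choose $g,H_0,S\neq0$ and a $\rho$-admissible $\xi$ with $\mathbb E\ell(W,\xi)<D(\rho)+\epsilon$.

*Smoothing.* Add to $\xi$ an independent variable with a Fejér density on $S$. Then replace the result, with probability $\theta>0$, by an independent uniform variable. The first operation does not increase any $I_T$, and the second reduces each by at least the factor $1-\theta$. For a high enough Fejér degree and small enough $\theta$, the new $\xi$ satisfies

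$$\mathbb E\ell(W,\xi)<D(\rho)+\epsilon,\qquad I_T(\xi)\le(1-\theta)\rho\dim(S/T)\quad\text{for all }T. \tag{13}$$

Its conditional density $q(w,s)$ is a test function, with $q\ge\theta$. Put

$$q_T(w,s)=\int_Tq(w,s+t)\,dm_T(t).$$

Then $q_S=1$ and $I_T(\xi)=\mathbb E\int q\log q_T\,dm_S$.

*Pairs of velocities.* Call a subtorus $J\subseteq S\times S$ *full* if both of its projections onto $S$ are surjective. For such a $J$, let $T=T(J)$ be the identity component of $\{s:(s,0)\in J\}$. Then $c=\dim(S/T)$ is the codimension of $J$. The test function

$$\psi_J(w,s,s')=\frac{q(w,s)\,q(w,s')}{q_T(w,s)}$$

has mean 1 on every coset of $J$. Indeed, averaging over $T\times0\subseteq J$ leaves $q(w,s')$, and $s'$ is uniform on $S$.

Apply Lemma 2 to the torus $S\times S$. For each full $J$ and each bounded $B$, it provides a thin set such that

$$\mathbb E\,\psi_J(W,[XH],[XH'])\le e^\delta \tag{14}$$

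for all $(H,H')$ in the corresponding cell. Assign the empty thin set when $J$ is not full.

Lemma 3 now gives a finite cover of $\mathfrak s\times\mathfrak s$ that does not depend on $N$. A pair in a cell that is not full has one coordinate in a fixed thin set $\Theta_0\subset\mathfrak s$. Let $\mathcal T$ be the finite set of subtori $T(J)$ arising from the full cells of the cover.

*First moment.* For $H\in\mathfrak s$, let $F_H$ be the event that

$$\frac1N\sum_i\ell(W_i,[X_iH])\le D(\rho)+2\epsilon$$

and that, for every $T\in\mathcal T$,

$$\frac1N\sum_i\log q_T(W_i,[X_iH])\le(1-\theta/2)\,\rho\dim(S/T). \tag{15}$$

For $T=S$, condition (15) holds automatically. Define

$$\zeta_H=\mathbf 1_{F_H}\prod_{i=1}^Nq(W_i,[X_iH]).$$

Let $b_H=\mathbb E\,q(W,[XH])$, and let $P_H$ have density $q(w,[xH])/b_H$ with respect to $P$. Apply Lemma 2 to $q$, $q\ell$ and the functions $q\log q_T$ for $T\in\mathcal T$, and use (13). After enlarging $\Theta_0$, we have for $H\notin\Theta_0$ that $b_H\ge e^{-\delta}$, and that the $P_H$-means in the nontrivial conditions for $F_H$ lie below their thresholds by a fixed margin. The summands are uniformly bounded, so Chebyshev's inequality gives

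$$\mathbb E\zeta_H=b_H^N\,P_H^{\otimes N}(F_H)\ge\tfrac12e^{-\delta N} \tag{16}$$

for large $N$, uniformly in $H\notin\Theta_0$. We also enlarge $\Theta_0$ to contain the ball of radius $U+\|H_0\|$.

*Second moment.* Let $\nu$ be the uniform probability measure on $\{H\in\mathfrak s\setminus\Theta_0:\|H\|\le V_N/2\}$, and put $\zeta=\int\zeta_H\,d\nu(H)$. The full cells carry all of $\nu\otimes\nu$. On a full cell of codimension $c$, inequalities (14) and (15) give

$$\mathbb E[\zeta_H\zeta_{H'}]\le e^{N(1-\theta/2)\rho c}\ \mathbb E\prod_i\psi_J(W_i,[X_iH],[X_iH'])\le e^{N(1-\theta/2)\rho c}\,e^{\delta N}.$$

This cell lies within a bounded distance of a subspace of codimension $c$, so its $\nu\otimes\nu$-measure is $O(V_N^{-c})$. Since $V_N\ge e^{N(1-\theta/2)\rho}$ for large $N$, summing over the cells gives $\mathbb E\zeta^2\le Ke^{\delta N}$, with $K$ independent of $N$. By (16) and the Cauchy–Schwarz inequality,

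$$\Pr(\zeta>0)\ge\frac{(\mathbb E\zeta)^2}{\mathbb E\zeta^2}\ge\frac{e^{-3\delta N}}{4K}.$$

*Concentration.* If $\zeta>0$ and $N$ is large, some geodesic $g[x(H_0+H)]$ has speed in $[U,V_N]$ and error at most $D(\rho)+2\epsilon$. By the choice of $\delta$, the probability just obtained eventually exceeds the right-hand side of (3). Hence $\mathbb EE_N^*(U,V_N)\le D(\rho)+3\epsilon$ for large $N$. A second use of (3) gives

$$\limsup_N E_N^*(U,V_N)\le D(\rho)+4\epsilon\quad\text{almost surely}.$$

Letting $\epsilon\to0$ completes the proof of (6).

Finally, $E_N^*(V_N)=\min\{E_N^*(U),E_N^*(U,V_N)\}$ for large $N$. By Theorem 3(a), $E_N^*(U)$ converges almost surely to $\min_{\|v\|\le U}e(\gamma)$, which decreases to $e_*$ as $U\to\infty$. This proves (7). □

## References

Anosov, D. V. (1967). Geodesic flows on closed Riemannian manifolds of negative curvature. *Proceedings of the Steklov Institute of Mathematics*, *90*.

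Bowen, R. (1972). Periodic orbits for hyperbolic flows. *American Journal of Mathematics*, *94*, 1–30.

Dembo, A., & Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Transactions on Information Theory*, *48*, 1590–1615.

Dembo, A., & Zeitouni, O. (1998). *Large deviations techniques and applications* (2nd ed.). New York: Springer.

Fisher, N. I., & Lee, A. J. (1992). Regression models for an angular response. *Biometrics*, *48*, 665–677.

Fletcher, P. T. (2013). Geodesic regression and the theory of least squares on Riemannian manifolds. *International Journal of Computer Vision*, *105*, 171–185.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics*, *81*, 171–175.

Hanik, M., & von Tycowicz, C. (2026). Bi-invariant geodesic regression: Existence, uniqueness, and convergence. arXiv:2609.31526.

Helgason, S. (1978). *Differential geometry, Lie groups, and symmetric spaces*. New York: Academic Press.

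Huckemann, S., Hotz, T., & Munk, A. (2010). Intrinsic shape analysis: Geodesic PCA for Riemannian manifolds modulo isometric Lie group actions. *Statistica Sinica*, *20*, 1–100.

Loos, O. (1969). *Symmetric spaces II: Compact spaces and classification*. New York: Benjamin.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics* (pp. 148–188). Cambridge: Cambridge University Press.

McGoff, K., & Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Annals of Statistics*, *48*, 2031–2054.

Merhav, N. (2012). On optimum parameter modulation–estimation from a large deviations perspective. *IEEE Transactions on Information Theory*, *58*, 7215–7225.

Milnor, J. (1963). *Morse theory*. Princeton: Princeton University Press.

Niethammer, M., Huang, Y., & Vialard, F.-X. (2011). Geodesic regression for image time-series. In *Medical image computing and computer-assisted intervention*. Berlin: Springer.

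Plante, J. F. (1972). Anosov flows. *American Journal of Mathematics*, *94*, 729–754.

Sahebi, A. G., & Pradhan, S. S. (2015). Abelian group codes for channel coding and source coding. *IEEE Transactions on Information Theory*, *61*, 2399–2414.

Schötz, C. (2022). Nonparametric regression in nonstandard spaces. *Electronic Journal of Statistics*, *16*. arXiv:2012.13332.

Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, Part 4, 142–163.
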